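# On the Number of Connected Components of a Linear Multilevel Programming Problem and the Cost of Removing Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasible set of a linear bilevel program is a union of faces of a polyhedron. We determine how much more complicated it can become when levels are added. For optimistic problems with $n\ge3$ levels and $N$ variables and constraints, where $N$ is at least a constant multiple of $n$, the largest possible number of connected components is $2^{(\Theta(N/n))^{n-1}}$, with absolute constants. The lower bound is attained by bounded zero-sum problems with small integer data. It follows, with no complexity-theoretic hypothesis, that levels cannot be removed cheaply if the set of optimal decisions of the first planner is to be preserved. For fixed $2\le k<n$, a linear reformulation with $k$ levels can require size $\Omega(N^{(n-1)/(k-1)})$. When $n$ may grow, a mixed-integer convex reformulation can require $2^{\Omega(N)}$ integer variables. For bounded zero-sum problems in fixed dimension, we also bound the number of components of the set of optimal decisions. The exponent is exact when $n\ge4$ and the last three planners control one variable each. With one variable per planner and $m$ constraints, the maximum is $\Theta(m^{2^{n-3}})$.

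**Key Words.** Multilevel programming, linear multilevel programming, connectedness, reformulations, upper bound theorem, quantifier elimination.

## 1. Introduction

In a hierarchical decision process, several planners act one after another. Each sees the earlier decisions, foresees the later ones, and pursues an objective of his own. When all objectives and constraints are linear, the first planner faces a linear multilevel programming problem. Two questions about this problem have been studied since its introduction. What does its feasible set look like? Can it be rewritten as a problem with fewer levels, preferably one?

For two levels, both questions have good answers. The feasible set is a union of faces of the constraint polyhedron; see Candler and Townsley (Ref. 1) and Bialas and Karwan (Ref. 2). The optimality conditions of the second planner give a single-level problem with at most one complementarity condition per constraint (Ref. 3). Basu, Ryan, and Sankaranarayanan (Ref. 4) showed that the projections of such feasible sets are exactly the finite unions of polyhedra.

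For more levels, Bard (Ref. 5) studied the geometry of the bounded case. Benson (Ref. 6) considered possibly unbounded problems in which each planner after the first disregards his successors. He showed that the feasible set is still a union of faces, stated that it is connected, and reduced the bounded problem to parametric concave minimization.

Later work on the general problem has concentrated on computational complexity. Jeroslow (Ref. 7) and Blair (Ref. 8) proved that the $n$-level problem is $\Sigma^p_{n-1}$-hard. Sugishita and Carvalho (Ref. 9) proved the matching upper bound by showing that, for fixed $n$, the feasible set is a union of sets defined by weak and strict inequalities with coefficients of polynomial length. They also classified the feasibility and attainment problems (Ref. 10). These results do not determine the number of pieces. They obstruct the removal of a level only if the polynomial hierarchy does not collapse.

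We prove three results.

(i) For $n\ge3$ levels and size $N$ at least a constant multiple of $n$, the largest number of connected components of the feasible set is $2^{(\Theta(N/n))^{n-1}}$. For fixed $n$, this is $2^{\Theta(N^{n-1})}$. The upper bound allows real data, unbounded variables, ties, and constraints at every level.

(ii) For bounded zero-sum problems in fixed dimension, the components of the set of optimal decisions are controlled by the extreme points of a polytope of much higher dimension. The resulting bound has the best possible exponent when $n\ge4$ and each of the last three planners has one variable. The construction also gives the exact exponent for the number of components of a set defined by a quantified linear formula with fixed block sizes.

(iii) Among reformulations that preserve the set of optimal decisions, the levels form a strict hierarchy with respect to size. This holds unconditionally, even if the reformulation uses arbitrary real coefficients and takes unlimited time to find.

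Our methods draw on the study of real quantifier elimination. The use of alternation to apply one subformula many times appears in Fischer and Rabin (Ref. 11), Weispfenning (Ref. 12), Davenport and Heintz (Ref. 13), and Brown and Davenport (Ref. 14), and, for a bounded number of alternations, in Fürer (Ref. 15). Matching bounds require more. The construction must use only linear objectives over a single polytope, and it may waste no level in (i) and no variable in (ii).

Section 2 contains the definitions. Sections 3, 4, and 5 prove results (i), (ii), and (iii), respectively.

## 2. Basic Definitions and Preliminaries

Let $n\ge2$. Planner $i$ controls $x^i\in R^{d_i}$, where $d_i\ge1$. We write

$$D_i=d_1+\cdots+d_i,\qquad x^{[i]}=(x^1,\ldots,x^i),\qquad x=x^{[n]}.$$

A point is said to lie *above* $p$ if $p$ is an initial part of it. Planner $i$ has an objective vector $a^i\in R^{D_n}$ and a polyhedron $X^i\subseteq R^{D_n}$. Put $S_{n+1}=R^{D_n}$ and, for $i=n,\ldots,1$,

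$$F_i=X^i\cap S_{i+1},$$

$$S_i=\{x\in F_i\mid \langle a^i,x\rangle\ge\langle a^i,x'\rangle\text{ for all }x'\in F_i\text{ above }x^{[i-1]}\}.$$

This is the usual optimistic model (Ref. 9), which we call problem (MLP). Its *feasible set* is $F=F_1$ and its *optimal set* is $S=S_1$. An *optimal decision* is the part $x^1$ of a point of $S$. Let $m$ be the total number of inequalities describing $X^1,\ldots,X^n$. The *size* of the problem is $N=m+D_n$.

In the model of Ref. 6, a planner $i\ge2$ optimizes over his own constraints only, whether or not the later problems remain feasible. The feasible set is then a union of faces, so it has at most $2^m$ components. It need not be connected, however. Let the first planner choose $x_1\in[-1,1]$. Let the second minimize $x_2$ subject to $x_2\ge x_1$ and $x_2\ge-x_1$, and let the third maximize $x_3$ subject to $1\le x_3\le x_2$. The assumptions of Ref. 6 hold, and the feasible set defined there consists of the two points $(\pm1,1,1)$. Hence Theorem 3.3 of Ref. 6 needs a further hypothesis; the sets $M(u)$ in its proof may be empty.

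All of our lower bounds use problems of a special kind. We call (MLP) a *min-max problem* if $X^n$ is a nonempty polytope $P$, the other sets $X^i$ are the whole space, and $a^i=(-1)^{i-1}a$ for some vector $a$. Thus odd-numbered planners maximize $\langle a,x\rangle$, and even-numbered planners minimize it.

For such a problem, let $P_i$ be the projection of $P$ on the first $i$ blocks. Let $\operatorname{opt}^i$ mean $\max$ for odd $i$ and $\min$ for even $i$. Define functions $V_i$ on $P_i$ by

$$V_n(x)=\langle a,x\rangle,\qquad V_{i-1}(p)=\operatorname{opt}^i\{V_i(p,y)\mid(p,y)\in P_i\}.$$

**Lemma 2.1.** In a min-max problem, each $V_i$ is continuous, and

$$S_i=\{x\in P\mid V_{i-1}(x^{[i-1]})=V_i(x^{[i]})=\cdots=V_n(x)\}.$$

In particular, the optimal decisions are the maximizers of $V_1$ on $P_1$.

**Proof.** By Hoffman's error bound (Ref. 16), the fiber of $P_i$ above $p\in P_{i-1}$ varies continuously with $p$. Continuity of each $V_i$ follows by backward induction.

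The formula for $S_n$ is immediate. Suppose that it holds for $S_{i+1}=F_i$. Then $F_i$ has a point above every point of $P_i$, and $\langle a,x\rangle=V_i(x^{[i]})$ on $F_i$. The best value of $\langle a,x\rangle$ for planner $i$ above $p$ is therefore $V_{i-1}(p)$. This gives the formula for $S_i$. □

A *cell* of a finite family of affine functions is a nonempty set obtained by prescribing the sign, $-$, $0$, or $+$, of each function. Cells are convex. A set is *generated* by the family if it is a union of cells. The following facts are standard, but we need the exact counts.

**Lemma 2.2.**

(a) A family of $H$ affine functions on $R^q$ has at most $(2H+1)^q$ cells.

(b) If a set is generated by $H$ affine functions, then its projection along $q$ coordinates is generated by at most $\min\{2^H-1,\,H^{q+1}\}$ affine functions.

**Proof.** For (a), let $c(H,q)$ be the largest number of cells. A new function splits a cell into three only if its zero hyperplane meets that cell. Hence

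$$c(H,q)\le c(H-1,q)+2c(H-1,q-1),$$

and the bound follows by induction.

For (b), let the functions be $h_j(u,y)$, with $y\in R^q$. Consider a cell $\{h_j\in J_j\text{ for all }j\}$, where each $J_j$ is $(-\infty,0)$, $\{0\}$, or $(0,\infty)$. Let $E\subseteq R^H$ be the subspace of vectors $(h_j(0,y)-h_j(0,0))_j$. A point $u$ is in the projection of the cell exactly when $E$ meets the product of the intervals $J_j-h_j(u,0)$.

By Rockafellar (Ref. 17, Theorem 22.6), this fails exactly when there is a nonzero $\lambda\in E^\perp$ of minimal support such that

$$h_\lambda(u)=\sum_j\lambda_jh_j(u,0)$$

is smaller than every element of $\sum_j\lambda_jJ_j$. The latter set is invariant under positive scaling, so the condition depends on $u$ only through the sign of $h_\lambda(u)$. Thus the functions $h_\lambda$ generate the projection of every cell. A minimal support has at most $q+1$ elements and determines $\lambda$ up to a scalar. Counting supports proves (b). □

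## 3. Geometric Properties

We first bound the number of convex pieces of the feasible set of an arbitrary problem.

**Theorem 3.1.** For every problem (MLP), each of $F$ and $S$ is a union of at most $2^b$ convex sets, where

$$b=(n-1)(m+n+1)\prod_{i=1}^{n-2}(d_i+4)\ \le\ \Big(\frac{12N}{n-1}\Big)^{n-1}.$$

**Proof.** For $1\le k\le i\le n-1$, put

$$F_{k,i}=X^k\cap\cdots\cap X^i\cap S_{i+1},$$

$$G_{k,i}=\{(x^{[i-1]},\langle a^k,x\rangle,\ldots,\langle a^i,x\rangle)\mid x\in F_{k,i}\},$$

$$U_i=\{(p,\tau)\mid\text{no }x\in F_i\text{ above }p\text{ has }\langle a^i,x\rangle>\tau\}\subseteq R^{D_{i-1}+1}.$$

Then $F_{i,i}=F_i$ and, for $k<i$,

$$F_{k,i-1}=\{x\in F_{k,i}\mid(x^{[i-1]},\langle a^i,x\rangle)\in U_i\}.\tag{1}$$

We find numbers $H_i$ such that each of the sets $U_i,G_{1,i},\ldots,G_{i,i}$ is generated by at most $H_i$ functions.

By linear programming duality, whether a point of $X^n$ lies in $S_n$ depends only on which constraints are active there. Hence each $F_{k,n-1}$ is generated by the $m$ constraint functions. The sets $G_{k,n-1}$ and the complement of $U_{n-1}$ are therefore projections of sets generated by at most $m+n$ functions. By Lemma 2.2(b), we may take $H_{n-1}=2^{m+n}-1$.

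Now let $k<i$, and denote the last coordinates of $G_{k,i}$ by $\tau_k,\ldots,\tau_i$. The part $G'_{k,i}$ of $G_{k,i}$ on which $(x^{[i-1]},\tau_i)\in U_i$ is generated by $2H_i$ functions. By (1), its projection along $x^{i-1}$ and $\tau_i$ is $G_{k,i-1}$. To obtain the complement of $U_{i-1}$, adjoin to $G'_{i-1,i}$ a coordinate $\tau$ and the condition $\tau_{i-1}>\tau$, and project along $x^{i-1},\tau_{i-1},\tau_i$. We may thus take

$$H_{i-1}=(2H_i+1)^{d_{i-1}+3}.$$

It follows that

$$\log_2(2H_j+1)\le(m+n+1)\prod_{i=j}^{n-2}(d_i+4).$$

Since $D_{j-1}+1\le\prod_{i<j}(d_i+4)$, Lemma 2.2(a) shows that each $U_j$ is a union of at most $2^{b/(n-1)}$ convex sets.

The set $F_{1,n-1}$ is a union of at most $2^m\le 2^{b/(n-1)}$ cells, because all constraints hold on it. By (1), $F$ is the intersection of $F_{1,n-1}$ with linear preimages of $U_2,\ldots,U_{n-1}$. Hence $F$ is a union of at most $2^b$ convex sets. The same is true of $S$, which is either empty or the part of $F$ on which $\langle a^1,x\rangle$ has one given value.

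Finally, the $n-1$ numbers $m+n+1,\ d_1+4,\ldots,d_{n-2}+4$ have sum at most $6N$. The last inequality of the theorem follows from the arithmetic-geometric mean inequality and $n-1\le2^{n-1}$. □

That $F$ is a finite union of convex sets was shown in Ref. 9, also by successive projection. The point of Theorem 3.1 is the count, which we now show to be best possible up to the constant 12. For an integer $L\ge0$, let

$$C_L=\Big\{\sum_{j=0}^{L-1}\epsilon_j3^{-j}\ \Big|\ \epsilon_j\in\{-1,1\}\Big\}.$$

Finite ternary expansions with digits $-1,0,1$ are unique. Hence $C_L$ has $2^L$ points, and it contains no midpoint of two distinct points of its own.

**Theorem 3.2.** There is an absolute constant $c$ with the following property. Let $n\ge3$ and $r\ge1$ be integers, and let $L=r^{n-1}$. There is an $n$-level min-max problem of size at most $cnr$, with integer data of absolute value at most 3, such that:

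(a) a linear function maps the set of optimal decisions bijectively onto $C_L$;

(b) $F$ has at least $2^L$ connected components.

**Proof.** We first construct a zero-sum game with $n-1$ moves and a piecewise linear payoff. Each planner proposes points along an orbit of a fixed map, and the next planner contests one step by proposing a finer subdivision of it. We then make the payoff linear.

*Step 1: The map.* Give $B=[-1,1]^2$ the maximum norm, and define

$$\Gamma(\xi,\eta)=\big((|\xi|-\eta)/4,\ \eta/12\big).$$

This map sends $B$ into itself and has Lipschitz constant $1/2$. For $\eta>0$, it changes the ratio $\rho=\xi/\eta$ into $3(|\rho|-1)$. We have $C_0=\{0\}$ and

$$C_j=\{\pm(1+\rho/3)\mid\rho\in C_{j-1}\}\subset(-3/2,\,3/2).$$

By induction,

$$\text{the first coordinate of }\Gamma^L(\xi,1/2)\text{ is }0\iff2\xi\in C_L.\tag{2}$$

*Step 2: The game.* For $1\le i\le n-2$, let $g_i$ be the $r^{n-1-i}$-fold iterate of $\Gamma$. Thus $g_{n-2}=\Gamma^r$, $g_{i-1}=g_i^r$, and $g_1^r=\Gamma^L$. For $z=(z_0,\ldots,z_r)\in B^{r+1}$ and $u,w\in B$, put

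$$e_i(z)=\max_{1\le k\le r}\|z_k-g_i(z_{k-1})\|,$$

$$\psi(z;u,w)=\max_{1\le k\le r}\big(\|z_k-w\|-\|z_{k-1}-u\|\big).$$

Since $g_i$ is a contraction, $\psi(z;u,g_i(u))\le e_i(z)$. Equality holds when $u=z_{k-1}$ and $k$ attains the maximum in $e_i(z)$. Therefore,

$$e_i(z)=\max_{u\in B}\psi(z;u,g_i(u)).\tag{3}$$

For $2\le i\le n-2$ and $z'\in B^{r+1}$, summing a geometric series gives

$$\|z'_r-g_{i-1}(z'_0)\|\le2e_i(z').$$

The function $\psi$ has Lipschitz constant 1 in $w$, and $e_i(z')=0$ when $z'$ is an exact orbit of $g_i$. Together with (3), these facts give

$$e_{i-1}(z)=\max_{z'\in B^{r+1}}\big[\psi(z;z'_0,z'_r)-2e_i(z')\big].\tag{4}$$

Let planner $i\le n-2$ choose $z^i\in B^{r+1}$, and let planner $n-1$ choose $u\in B$. Write $z^1_k=(\xi_k,\eta_k)$, and put

$$\psi_i=\psi(z^{i-1};z^i_0,z^i_r)\quad(2\le i\le n-2),\qquad\psi_{n-1}=\psi(z^{n-2};u,\Gamma^r(u)),$$

$$W=|\eta_0-1/2|+|\xi_r|+\sum_{i=2}^{n-1}(-2)^{i-2}\psi_i.$$

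Suppose that even-numbered planners maximize $W$ and odd-numbered planners minimize it. Apply (3) to planner $n-1$, and then (4) to planners $n-2,\ldots,2$. The value of the game after the first move is

$$\lambda(z^1)=|\eta_0-1/2|+|\xi_r|+e_1(z^1)\ge0.$$

Let $Z$ be the zero set of $\lambda$. By (2), the function $z^1\mapsto2\xi_0$ maps $Z$ bijectively onto $C_L$.

Now give planner 2 one more variable $s\in[0,1]$. Let the payoff, which odd-numbered planners maximize and even-numbered planners minimize, be

$$\Phi=\min\{s,1-s\}-\min\{W,s\}.$$

For fixed $s$, this is a nonincreasing function of $W$. Hence, for fixed $z^1$ and $s$, optimal choice of all other variables yields

$$\min\{s,1-s\}-\min\{\lambda(z^1),s\}.$$

The minimum over $s$ is $-\min\{\lambda(z^1),1\}$. It is attained at $s=1$ and never in $(0,1)$. It is attained at $s=0$ exactly when $z^1\in Z$. In particular, the optimal first moves are the points of $Z$.

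*Step 3: The linear problem.* The payoff $\Phi$ is computed from the variables and the constant 1 by $O(nr)$ additions, negations, absolute values, and divisions by 2 or 3. Notice that only $\Gamma^r$ is evaluated in $\Phi$.

We write each intermediate result as a difference $g-h$ of convex functions, a familiar device (see, e.g., Ref. 18). Sums and divisions act on $g$ and $h$ separately, negation exchanges them, and

$$|g-h|=2\max\{g,h\}-(g+h).$$

This produces functions $f_1,\ldots,f_J$, with $J=O(nr)$, such that $\Phi=f_\mu-f_\nu$ for two indices $\mu,\nu$. Each $f_j$ is a variable, a constant 0 or 1, the sum or maximum of two earlier functions, or an earlier function divided by 2 or 3. On the box of permitted moves, $f_j\le2^j$.

Introduce variables $y_j,\beta_j$, subject to $\beta_1=2$, $\beta_j=2\beta_{j-1}$, and $y_j\le\beta_j$. If $f_j$ is a variable or a constant, impose $y_j\ge f_j$. In the other cases impose, respectively,

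$$y_j\ge y_k+y_l;\qquad y_j\ge y_k\text{ and }y_j\ge y_l;\qquad2y_j\ge y_k;\qquad3y_j\ge y_k.$$

For every choice of moves, $y_j=f_j$ gives a solution, and every solution has $y_j\ge f_j$ for all $j$.

Take a second copy $(y',\beta')$ of this system. Let $P$ be defined by the two systems and the box of moves, and let $\langle a,x\rangle=y_\mu-y'_\nu$. Of the planners $n-1$ and $n$, give $(y,\beta)$ to the one who minimizes and $(y',\beta')$ to the one who maximizes. They will set $y_\mu=f_\mu$ and $y'_\nu=f_\nu$. The resulting min-max problem therefore has the same values and optimal moves as the game. Its size and data are as required.

Lemma 2.1 now gives (a). It also shows that $s\in\{0,1\}$ on $F$ and that $F\cap\{s=0\}$ projects onto $Z$. This part of $F$ is both open and closed in $F$, and it has at least $2^L$ components. This proves (b). □

**Corollary 3.1.** Let $\kappa(n,N)$ be the largest number of connected components of $F$ among $n$-level problems of size at most $N$. For $n\ge3$ and $N\ge cn$,

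$$\Big(\frac N{2cn}\Big)^{n-1}\le\ \log_2\kappa(n,N)\ \le\Big(\frac{18N}n\Big)^{n-1}.$$

Moreover, $\max_n\kappa(n,N)=2^{2^{\Theta(N)}}$. The same bounds hold with $S$ in place of $F$.

**Proof.** Use Theorem 3.1, and Theorem 3.2 with $r=\lfloor N/(cn)\rfloor$. For the maximum over $n$, take $r=2$ in the lower bound, and use $(12N/k)^k\le e^{12N/e}$ in the upper bound. □

A polyhedron with $m$ constraints has at most $2^m$ nonempty faces. Thus, already with three levels, the feasible set can have far more components than the constraint polyhedron has faces. Any algorithm that lists convex pieces of $F$, or lists all optimal decisions, may have to produce $2^{\Omega(N^{n-1})}$ items for fixed $n$.

## 4. Fixed-Dimensional Case

In this section, $n\ge3$ and $d_1,\ldots,d_n$ are fixed, and implied constants may depend on them. We consider min-max problems with $m$ constraints and the sets

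$$T(v)=\{p\in P_1\mid V_1(p)\ge v\}.$$

When $v$ is the optimal value, $T(v)$ is the set of optimal decisions. Put

$$\ell=d_1\prod_{i=2}^{n-2}(d_i+1),\qquad\delta=d_{n-1}+d_n.$$

We use the upper bound theorem of McMullen (Ref. 19) in the following form. For fixed $d$, a polytope of dimension at most $d$ with $O(m)$ facets has $O(m^{\lfloor d/2\rfloor})$ extreme points.

Fix $v$. Let $\sigma_i(p)\in\{-1,0,1\}$ be the sign of $V_i(p)-v$ for $p\in P_i$, and let $\sigma_i(p)=*$ for $p\notin P_i$. Call a vector $w$ *neutral* at $p$ if, for some $\epsilon>0$,

$$\sigma_i(q+tw)=\sigma_i(q)\qquad\text{whenever }\|q-p\|\le\epsilon\text{ and }|t|\le\epsilon.$$

We shall use the following observation.

(N) If a polyhedron contains $p\pm\epsilon w$ for some $\epsilon>0$, then membership in it is unchanged by small translations along $w$ near $p$.

Indeed, every constraint that is active at $p$ is constant along $w$.

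**Lemma 4.1.** Let $1\le i\le n-2$, let $V_i(p)=v$, and let $w\in R^{D_i}$. Suppose that, for every $y$ with $V_{i+1}(p,y)=v$, some vector $(w,u)$ is neutral at $(p,y)$. Then $w$ is neutral at $p$.

**Proof.** Assume that planner $i+1$ maximizes; the other case is symmetric. The points $(p,y)$ with $V_{i+1}(p,y)=v$ form a compact set. Cover it by finitely many open balls provided by the definition of neutrality, and let $\epsilon$ be the smallest radius. The points of $\{V_{i+1}\ge v\}$ outside these balls form a compact set with no point above $p$. Hence this set has no point above some neighborhood $O$ of $p$.

Let $q\in O$ have $\sigma_i(q)\in\{0,1\}$. An optimal response $(q,y')$ lies in one of the balls. Translating it along the corresponding vector $(w,u)$ shows that

$$q+tw\in P_i\quad\text{and}\quad\sigma_i(q+tw)\ge\sigma_i(q),\qquad|t|\le\epsilon.$$

If $q+tw\in O$, the same argument applies with the two points exchanged. Thus, for $q$ and $q+tw$ in $O$ with $|t|\le\epsilon$, the values of $\sigma_i$ agree whenever one of them is 0 or 1.

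Taking $q=p$ gives $p\pm\epsilon w\in P_i$. By (N), the values also agree near $p$ whenever one of them is $*$. In the remaining case both equal $-1$. □

**Theorem 4.1.** For every min-max problem and every $v$, the set $T(v)$ has $O(m^{\lfloor\ell\delta/2\rfloor})$ connected components.

**Proof.** The set $T(v)$ is compact. It is obtained from polyhedra by projections and Boolean operations, so it has finitely many components by Lemma 2.2.

We may assume that the last coordinate of $a$ is nonzero. To see this, choose disjoint open neighborhoods of the components. For small $\eta>0$, their union contains $T(v-2\eta)$. A sufficiently small change in $a$ changes $V_1$ by at most $\eta$. The new set $T(v-\eta)$ then lies between the old sets $T(v)$ and $T(v-2\eta)$, so it has at least as many components as $T(v)$.

*Step 1: Trees of plays.* Define polytopes $Q_{n-2},\ldots,Q_1$. A point of $Q_i$ will be written $(p,\omega)$, and $p\in R^{D_i}$ is called its *root*. Put

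$$Q_{n-2}=\{x\in P\mid\langle a,x\rangle=v\},$$

$$Q_i=\{(p,y,\omega_0,\ldots,\omega_{d_{i+1}})\mid((p,y),\omega_j)\in Q_{i+1}\text{ for all }j\},\qquad i<n-2.$$

Finally, put

$$Q=\{(p,\omega_1,\ldots,\omega_{d_1})\mid(p,\omega_j)\in Q_1\text{ for all }j\}.$$

A point of $Q$ is a tree of $\ell$ plays, each with payoff $v$.

If $\nu_i$ is the number of coordinates of $Q_i$ outside the root, then

$$\nu_{n-2}=\delta,\qquad \nu_i+1=(d_{i+1}+1)(\nu_{i+1}+1).$$

Hence $Q$ has $d_1(\nu_1+1)=\ell(\delta+1)$ coordinates. It is defined by $\ell m$ inequalities and $\ell$ equations. The equations are independent, since each play has its own last coordinate. Therefore $\dim Q\le\ell\delta$, and $Q$ has $O(m^{\lfloor\ell\delta/2\rfloor})$ extreme points.

For $\theta\in Q_i$, let $\Lambda(\theta)$ be the set of root parts of the vectors $\zeta$ such that $\theta\pm\epsilon\zeta\in Q_i$ for some $\epsilon>0$. This is a subspace, and it depends only on the smallest face of $Q_i$ containing $\theta$.

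If $V_i(p)=v$, repeating one optimal play gives a point of $Q_i$ with root $p$. Let $E_i(p)$ be the intersection of the subspaces $\Lambda(\theta)$ over all points $\theta\in Q_i$ with root $p$.

*Step 2: If $V_i(p)=v$, then every $w\in E_i(p)$ is neutral at $p$.* We use backward induction on $i$. By Lemma 4.1, it suffices to take $y$ with $V_{i+1}(p,y)=v$ and find a vector $(w,u)$ that is neutral at $(p,y)$.

First let $i=n-2$. Choose $x\in Q_{n-2}$ above $(p,y)$. Since $w\in\Lambda(x)$, there are $u,u'$ and $\epsilon>0$ with $x\pm\epsilon(w,u,u')\in Q_{n-2}$. If planner $n$ minimizes, the epigraph of $V_{n-1}$ is a polyhedron containing the points $((p,y)\pm\epsilon(w,u),v)$. The value $\sigma_{n-1}(q)$ is determined by whether $q\in P_{n-1}$ and by which points $(q,\tau)$, for $\tau$ in any fixed neighborhood of $v$, lie in this epigraph. Applying (N) to the epigraph and to $P_{n-1}$ shows that $(w,u)$ is neutral. If planner $n$ maximizes, use the hypograph.

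Now let $i<n-2$. For each $\theta\in Q_{i+1}$ with root $(p,y)$, consider the convex set

$$A_\theta=\{u\in R^{d_{i+1}}\mid(w,u)\in\Lambda(\theta)\}.$$

Only finitely many distinct sets occur. Any $d_{i+1}+1$ such points $\theta$ combine into a point $\theta^*\in Q_i$ with root $p$. Since $w\in\Lambda(\theta^*)$, the corresponding sets $A_\theta$ have a common point. By Helly's theorem, all the sets $A_\theta$ have a common point $u$. Then $(w,u)\in E_{i+1}(p,y)$, and this vector is neutral by induction.

*Step 3: Counting.* In each component of $T(v)$, choose an extreme point $p$ of its convex hull. No nondegenerate segment in $T(v)$ has midpoint $p$.

Suppose that $V_1(p)=v$. By Step 2, $E_1(p)=\{0\}$. Since the subspaces $\Lambda(\theta)$ lie in $R^{d_1}$, some $d_1$ of them, with repetitions allowed, already have intersection $\{0\}$. The corresponding points of $Q_1$ combine into a point of $Q$. On the smallest face of $Q$ containing it, the root is constant. Hence $p$ is the root of an extreme point of $Q$.

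Suppose instead that $V_1(p)>v$. Then $T(v)$ agrees with $P_1$ near $p$, so $p$ is an extreme point of $P_1$. If $d_1=1$, there are at most two such points. If $d_1\ge2$, then $d_1+\delta\le d_1\delta$, and hence $D_n\le\ell\delta$. In this case $P$, and therefore $P_1$, has $O(m^{\lfloor\ell\delta/2\rfloor})$ extreme points.

Different components give different points $p$, so the theorem follows. □

The proof supplies a substitute, for min-max problems, for the extreme point property of Ref. 6. Extreme points still suffice, provided that one admits those of a polytope of trees of plays. Fibered products of this kind were used by Gabrielov, Vorobjov, and Zell (Ref. 20) to bound Betti numbers of quantified sets.

We next show that every factor $d_i+1$ in $\ell$ is needed. Let $\Delta(u)$ be the distance from $u\in R$ to the nearest even integer. This function is subadditive, and $\Delta(u)=1-\Delta(u+1)$.

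**Lemma 4.2.** Let $K\ge2$ and $d\ge1$ be integers, and let $u\in R$. For $y=(y_0,\ldots,y_{d-1})\in[-2K,2K]^d$, define $y_d$ by $u=\sum_{k=0}^dK^ky_k$. Then $|y_d|\le|u|/K^d+4$, and

$$\Delta(u)=(d+1)\min_y\ \max_{0\le k\le d}K^k\Delta(y_k).$$

**Proof.** The bound on $y_d$ follows by summing a geometric series. For every $y$,

$$\Delta(u)\le\sum_k\Delta(K^ky_k)\le\sum_kK^k\Delta(y_k),$$

which gives one inequality.

For the other, write $u=2j+\gamma$, with $j$ an integer and $|\gamma|=\Delta(u)$. Write $j=\sum_{k=0}^dj_kK^k$, with integers $j_k$ such that $0\le j_k<K$ for $k<d$. The choice

$$y_k=2j_k+\frac{\gamma}{(d+1)K^k}$$

makes every term $K^k\Delta(y_k)$ equal to $\Delta(u)/(d+1)$. □

**Theorem 4.2.** Let $n\ge4$ and $d_{n-2}=d_{n-1}=d_n=1$. For all large $m$, there is a min-max problem with at most $m$ constraints whose set of optimal decisions is finite and has $\Omega(m^\ell)$ points. Thus the bound of Theorem 4.1 is attained up to a constant factor. In particular, if every planner controls one variable, the largest number of components of the set of optimal decisions of a min-max problem is $\Theta(m^{2^{n-3}})$.

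**Proof.** Put $q=n-2$. For an integer $K\ge2$, define $K_q=K$ and $K_{i-1}=K_i^{d_i+1}$. Then $K_1^{d_1}=K^\ell$.

*Step 1: A game on unions of boxes.* For $i=1,\ldots,q$, we construct a set $Y_i\subset R^{d_i}$, which is a union of $O(1)$ disjoint boxes, and $O(1)$ functions $f^i_k$ on $Y_1\times\cdots\times Y_i$. On each box of this product, each function has the form

$$\alpha\Delta(u)+\beta,\qquad\alpha\ne0,\quad u\text{ affine},\quad|u|=O(K_i),\tag{5}$$

where $\alpha$ and $\beta$ are constants. Start with

$$Y_1=[0,2K_1]^{d_1},\qquad f^1_k=\Delta(x^1_k),\quad k=1,\ldots,d_1.$$

For $i\ge2$, planner $i$ selects an index $k$ of one of the functions $f^{i-1}_k$ and a vector $y\in[-2K_i,2K_i]^{d_i}$. Both choices are recorded in the single vector

$$x^i=y+(kM_0,0,\ldots,0),$$

where $M_0$ is a large number. Let $Y_i$ be the set of these vectors.

On a given box, write the selected function in the form (5). Using $\Delta(u)=1-\Delta(u+1)$ if necessary, arrange that $\alpha>0$ if planner $i$ minimizes and $\alpha<0$ if he maximizes. Define $y_{d_i}$ as in Lemma 4.2, with base $K_i$, and put

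$$f^i_j=\alpha(d_i+1)K_i^{\,j}\Delta(y_j)+\beta,\qquad j=0,\ldots,d_i.$$

By that lemma, these functions have the form (5), and

$$\operatorname{opt}^i_k\,f^{i-1}_k=\operatorname{opt}^i_{x^i\in Y_i}\ \operatorname{opt}^{i+1}_j\,f^i_j.$$

Consequently,

$$\min_k\Delta(x^1_k)=\operatorname{opt}^2_{x^2\in Y_2}\cdots\operatorname{opt}^q_{x^q\in Y_q}\ \operatorname{opt}^{q+1}_j\,f^q_j.\tag{6}$$

The left side attains its maximum, 1, exactly at the $K^\ell$ points of $Y_1$ whose coordinates are odd integers.

*Step 2: Filling the gaps.* Since $d_q=1$, there are two final functions, $f_0=f^q_0$ and $f_1=f^q_1$. The set $Y=Y_1\times\cdots\times Y_q$ is a union of $O(1)$ translates $o_b+B_0$ of one box, and its convex hull $Y^*$ is a box.

For large $M_0$, every point of $o_b+B_0$ is strictly closer to $o_b$, in the Euclidean norm, than to any other $o_{b'}$. Hence the affine function

$$A_b(p)=2\langle o_b,p\rangle-\langle o_b,o_b\rangle$$

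strictly exceeds every other $A_{b'}$ on that translate.

By (5), on $o_b+B_0$ we have $f_j=g_{jb}-h_{jb}$, where $g_{jb}$ and $h_{jb}$ are maxima of $O(K)$ affine functions. For large $M_1$, the function

$$\max_b(g_{jb}+M_1A_b)-\max_b(h_{jb}+M_1A_b)$$

therefore extends $f_j$ to $Y^*$. Add to both extensions the penalty

$$M_2\sum_{i=2}^q(-1)^i\operatorname{dist}(x^i,Y_i),$$

where $M_2$ exceeds their Lipschitz constants.

Taking maxima or minima over the fixed sets $Y_i$ does not increase Lipschitz constants. Backward induction thus shows that no planner gains by leaving $Y_i$. Hence (6) remains true for the penalized functions, with each $Y_i$ replaced by its convex hull.

On $Y^*$, each term of the penalty is a piecewise linear function of one coordinate with $O(1)$ pieces. So the penalized functions have the form $g_j-h_j$, $j=0,1$, where $g_j$ and $h_j$ are maxima of $O(K)$ affine functions.

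*Step 3: The last two planners.* Suppose that planner $n-1$ maximizes. Let him control $y\in R$, let planner $n$ control $z\in R$, and let the objective be $z$. Define $P$ by

$$p\in Y^*,\qquad h_0(p)-M_3\le y\le M_3-h_1(p),$$

$$\max\{g_0(p)-y-M_3,\ g_1(p)+y-M_3\}\le z\le M_4.$$

Choose $M_3$, and then $M_4$, so large that these intervals are never empty. Then $P$ is a polytope given by $O(K)$ linear inequalities, and

$$V_{n-2}=\max\{g_0-h_0,\ g_1-h_1\}.$$

If planner $n-1$ minimizes, exchange $g_j$ with $h_j$ and use the objective $-z$. This gives the minimum of the same two functions.

In both cases, (6) yields $V_1(x^1)=\min_k\Delta(x^1_k)$. Taking $K$ proportional to $m$ completes the proof. □

**Remark 4.1.** Some restriction on the last planners is necessary for Theorem 4.1 to be sharp. If $n=3$ and $d_1=d_3=1$, then $V_1$ is a minimum of at most $m$ convex functions. In that case $T(v)$ has at most $m+1$ components, however large $d_2$ is.

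For quantified linear formulas, no such restriction is needed.

**Corollary 4.1.** Fix $q\ge2$ and $d_1,\ldots,d_q\ge1$. Consider the subsets of $R^{d_1}$ defined by alternating blocks of $d_2,\ldots,d_q$ quantified real variables, followed by a Boolean combination of $s$ linear inequalities. The largest number of connected components of such a set is

$$\Theta\big(s^{\,d_1(d_2+1)\cdots(d_q+1)}\big).$$

**Proof.** For the upper bound, apply Lemma 2.2(b) to each block, passing to complements for universal blocks, and then apply Lemma 2.2(a).

For the lower bound, notice that Step 1 of the preceding proof does not use $d_q=1$. Consider the statement that $x^1\in Y_1$ and that the right side of (6) is at least 1. By (5), it can be written with the required quantifier blocks and $O(K)$ linear inequalities. It defines a set of $K_1^{d_1}$ points. □

The product of the numbers $d_i+1$ also occurs in the exponent of $s$ in the quantifier elimination bounds of Basu, Pollack, and Roy (Ref. 21). Corollary 4.1 shows that it is unavoidable, even for linear formulas. In particular, every single quantified variable can double the exponent. The doubly exponential examples known to us (Refs. 12–14) spend three or more variables on each doubling. Their formulas are short, whereas the constants in Corollary 4.1 depend on the block sizes.

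## 5. Relationship to Problems with Fewer Levels

Call an optimization problem a *reformulation* of (MLP) if some affine map sends its set of optimal solutions onto the set of optimal decisions of (MLP). The complementarity formulation of a bilevel problem has this property. So does the concave minimization problem of Ref. 6, Theorem 5.1, for the model studied there. A reformulation may have auxiliary variables and arbitrary real data, and we do not require that it be computable.

**Theorem 5.1.** Let $n\ge3$, $r\ge1$, and $L=r^{n-1}$. Consider any reformulation of the problem of Theorem 3.2.

(a) If it is a problem (MLP) with $k\ge2$ levels, then its size is at least $(k-1)L^{1/(k-1)}/12$.

(b) If it minimizes a concave function over a polyhedron, then it has at least $L$ inequalities.

(c) If it is a linear program with complementarity conditions, then it has at least $L$ such conditions.

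(d) If it minimizes a convex function over a convex set, with some variables required to be integers, then it has at least $L$ integer variables. These variables need not be bounded.

**Proof.** There are exactly $2^L$ optimal decisions. An affine map into a finite set is constant on every convex set. Therefore, the optimal set of the reformulation is not a union of fewer than $2^L$ convex sets. Part (a) now follows from Theorem 3.1.

The minimizers of a concave function over a polyhedron with $t$ inequalities form a union of at most $2^t$ faces. The optimal set of a linear program with $t$ complementarity conditions is a union of at most $2^t$ polyhedra. This proves (b) and (c).

For (d), we use the parity argument of Lubin, Vielma, and Zadik (Ref. 22). By Theorem 3.2(a), an affine function maps the optimal set of the reformulation onto $C_L$. Choose one preimage of each point. If there are fewer than $L$ integer variables, two of these preimages have the same parities in all integer coordinates. Their midpoint is then feasible and, by convexity, optimal. Its image is the midpoint of two distinct points of $C_L$, which is not in $C_L$. This is a contradiction. □

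**Corollary 5.1.**

(a) For fixed $2\le k<n$, there are $n$-level min-max problems of size at most $N$ all of whose $k$-level linear reformulations have size $\Omega(N^{(n-1)/(k-1)})$.

(b) For every $n\ge3$, there is an $n$-level min-max problem of size $O(n)$ for which every $k$-level linear reformulation, $k\ge2$, has size at least $2^{(n-1)/(k-1)}/12$. Every mixed-integer convex reformulation of it has at least $2^{n-1}$ integer variables.

In both parts, the problems have integer data of absolute value at most 3.

**Proof.** In Theorem 5.1, take $r=\lfloor N/(cn)\rfloor$ for (a) and $r=2$ for (b). □

**Remark 5.1.** For the set $C_L$ itself, the trade-off between levels and size is exact. Let $k\ge3$, and let $L$ be the $(k-1)$th power of a positive integer. By Theorems 3.1 and 3.2, the least size of a $k$-level problem whose optimal set has $C_L$ as an affine image is $\Theta(kL^{1/(k-1)})$, with absolute constants.

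The separation between two fixed numbers of levels in Corollary 5.1(a) is polynomial, and Theorem 5.1 says nothing about transformations that preserve only the optimal value. Within these limits, the theorem rules out compact extensions of the classical reformulations. In the worst case, three levels already require quadratically many complementarity conditions or integer variables. When the number of levels is unrestricted, the complementarity, mixed-integer, and concave minimization approaches all require exponential size.

## References

1. CANDLER, W., and TOWNSLEY, R., *A Linear Two-Level Programming Problem*, Computers and Operations Research, Vol. 9, pp. 59–76, 1982.
2. BIALAS, W. F., and KARWAN, M. H., *Two-Level Linear Programming*, Management Science, Vol. 30, pp. 1004–1020, 1984.
3. FORTUNY-AMAT, J., and MCCARL, B., *A Representation and Economic Interpretation of a Two-Level Programming Problem*, Journal of the Operational Research Society, Vol. 32, pp. 783–792, 1981.
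4. BASU, A., RYAN, C. T., and SANKARANARAYANAN, S., *Mixed-Integer Bilevel Representability*, Mathematical Programming, Vol. 185, pp. 163–197, 2021.
5. BARD, J. F., *Geometric and Algorithmic Developments for a Hierarchical Planning Problem*, European Journal of Operational Research, Vol. 19, pp. 372–383, 1985.
6. BENSON, H. P., *On the Structure and Properties of a Linear Multilevel Programming Problem*, Journal of Optimization Theory and Applications, Vol. 60, pp. 353–373, 1989.
7. JEROSLOW, R. G., *The Polynomial Hierarchy and a Simple Model for Competitive Analysis*, Mathematical Programming, Vol. 32, pp. 146–164, 1985.
8. BLAIR, C., *The Computational Complexity of Multi-Level Linear Programs*, Annals of Operations Research, Vol. 34, pp. 13–19, 1992.
9. SUGISHITA, N., and CARVALHO, M., *Decision Problems in Multilevel Linear Programming*, arXiv:2605.04929, 2026.
10. SUGISHITA, N., and CARVALHO, M., *Price of Coupling in Multilevel Linear Programming*, arXiv:2605.25100, 2026.
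11. FISCHER, M. J., and RABIN, M. O., *Super-Exponential Complexity of Presburger Arithmetic*, SIAM-AMS Proceedings, Vol. 7, pp. 27–41, 1974.
12. WEISPFENNING, V., *The Complexity of Linear Problems in Fields*, Journal of Symbolic Computation, Vol. 5, pp. 3–27, 1988.
13. DAVENPORT, J. H., and HEINTZ, J., *Real Quantifier Elimination Is Doubly Exponential*, Journal of Symbolic Computation, Vol. 5, pp. 29–35, 1988.
14. BROWN, C. W., and DAVENPORT, J. H., *The Complexity of Quantifier Elimination and Cylindrical Algebraic Decomposition*, Proceedings of ISSAC 2007, pp. 54–60, 2007.
15. FÜRER, M., *The Complexity of Presburger Arithmetic with Bounded Quantifier Alternation Depth*, Theoretical Computer Science, Vol. 18, pp. 105–111, 1982.
16. HOFFMAN, A. J., *On Approximate Solutions of Systems of Linear Inequalities*, Journal of Research of the National Bureau of Standards, Vol. 49, pp. 263–265, 1952.
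17. ROCKAFELLAR, R. T., *Convex Analysis*, Princeton University Press, Princeton, New Jersey, 1970.
18. HERTRICH, C., and LOHO, G., *Neural Networks and (Virtual) Extended Formulations*, arXiv:2411.03006, 2024.
19. MCMULLEN, P., *The Maximum Numbers of Faces of a Convex Polytope*, Mathematika, Vol. 17, pp. 179–184, 1970.
20. GABRIELOV, A., VOROBJOV, N., and ZELL, T., *Betti Numbers of Semialgebraic and Sub-Pfaffian Sets*, Journal of the London Mathematical Society, Vol. 69, pp. 27–43, 2004.
21. BASU, S., POLLACK, R., and ROY, M. F., *On the Combinatorial and Algebraic Complexity of Quantifier Elimination*, Journal of the ACM, Vol. 43, pp. 1002–1045, 1996.
22. LUBIN, M., VIELMA, J. P., and ZADIK, I., *Mixed-Integer Convex Representability*, Mathematics of Operations Research, Vol. 47, pp. 720–749, 2022.
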